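\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{la}{Lemma}[section]
\newtheorem{thm}[la]{Theorem}
\newtheorem{cor}[la]{Corollary}
\newtheorem{den}{Definition}
\newtheorem{example}{Example}
\def\real{\mathbb{R}}
\def\E{\mathbb{E}}
\def\C{\mathcal{C}}
\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\proof{\noindent{\bf Proof.\quad}}
\def\qed{\hspace*{\fill}\vrule height6pt width4pt depth0pt\medskip}

\title{Additive Disjunct Matrices with a Bounded Number of Tests per Item}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{center}
{\bf Abstract}
\end{center}
The $q$-ary additive $(w,d)$-disjunct matrices of Chang, Chen, Guo and Huang are pooling designs in which a test may contain several copies of an item. This paper studies how much the copies can save when each item enters at most $k$ of the $t$ tests. Fix $w>1$ and $k>d\geq2$, and let $s=\lceil k/d\rceil$. If $d\nmid k$ or $q\leq 2^t$, the largest number of items is $\Theta(t^s\min\{\log q,t\}^{s-1})$, compared with $\Theta(t^s)$ for binary matrices. For $k=d+1$, $d\to\infty$ and $n\geq 2d^3$ items, we prove that $(1+o(1))d(4n)^{1/3}$ tests are necessary for every $q$ and sufficient for large enough $q$, whereas binary disjunct matrices need $(1+o(1))d\sqrt n$. All constructions are explicit.

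\section{Introduction}

Group testing finds a few positive items in a large collection by testing pools of items. In the multi-group testing model of Chang, Chen, Guo and Huang \cite{CCGH}, every item has a real-valued status, a pool may contain up to $q-1$ copies of each item, and a test returns the sum of the statuses in the pool. A nonadaptive design is thus a $t\times n$ matrix over $\{0,1,\cdots,q-1\}$, with tests as rows and items as columns. The matrix is {\it additive $(w,d)$-disjunct} if for every column $\x$ and every set $Y$ of at most $d$ other columns, some row $i$ satisfies
$$x_i>w\sum_{\y\in Y}y_i.$$
The decoding algorithms of \cite[Corollary 2.4 and Theorem 3.2]{CCGH} rest on this property, with $w\geq 1$ determined by the set of possible statuses. For $q=2$ and $w\geq1$ it is the $d$-disjunctness of Kautz and Singleton \cite{KS}, and for $w=1$ it is a case of the SQ-disjunctness of Emad and Milenkovic \cite{EM}.

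We ask how much smaller than a binary disjunct matrix such a matrix can be, when the number of tests per item is limited. The {\it weight} of a column is its number of nonzero entries; it counts tests, not copies. Among $q$-ary additive $(w,d)$-disjunct matrices with all column weights at most $k$, let $N_k(t,w,d,q)$ be the largest number of columns for $t$ rows, and let $g_k(n,w,d,q)$ be the smallest number of rows for $n$ columns. Throughout, $k>d\geq2$, $q\geq2$, $w\geq1$ and
$$s=\lceil k/d\rceil,\qquad B=\lfloor wd\rfloor+1,\qquad L=\log_Bq.$$
Logarithms without a subscript are to base 2.

\subsection*{Motivation and related work}

The only construction of nonbinary additive disjunct matrices in \cite{CCGH} starts from a binary matrix and saves one row in each family of $d+2$ or more disjoint rows. The authors point to its dependence on binary matrices as a weakness and invite improvements. They also multiply the number of columns by a factor of order $\log q$ \cite[Theorem 4.6]{CCGH}, following an idea of Emad and Milenkovic, but this needs integer statuses and gives up disjunctness.

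For binary matrices of bounded weight the answer is known. Results of Erd\H{o}s, Frankl and F\"uredi \cite{EFF,FF} give $N_k(t,w,d,2)=\Theta(t^s)$ for fixed $k$ and $d$. Inan, Kairouz and \"Ozg\"ur \cite{IKO} studied the same constraint in group testing. For $k=d+1$, the smallest weight at which pooling helps, they proved that
\begin{equation}\label{binary}
g_{d+1}(n,w,d,2)\geq\min\{\sqrt{d(d+1)n},\,n\},
\end{equation}
and that $(d+1)\sqrt n$ rows suffice when $\sqrt n\geq d+1$ is a prime power.

The $q$-ary problem of weight $d+1$ turns out to concern $t$ sequences on $n$ symbols, each symbol lying in $k$ sequences, such that no two symbols appear in the same order twice. These are called directed packings in design theory and intersection-reverse sequences in discrete geometry, where they arise from curves in the plane. Improving on Marcus and Tardos \cite{MT}, Janzer, Janzer, Methuku and Tardos \cite{JJMT} showed that their total length is $O(t^{3/2})$ when $n=t$. Our interest is in $n$ much larger than $t$. Two symbols share at most two sequences, so $n\leq\binom t3/\binom k3$. For $k=3$ this is attained, by a lemma of Burgess, Danziger, Horsley and Javed \cite[Lemma 4.1]{BDHJ}.

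\subsection*{Our contribution}

We first treat fixed $k$, $d$ and $w>1$. If $d\nmid k$ or $q\leq2^t$, then
$$N_k(t,w,d,q)=\Theta\left(t^s\min\{\log q,t\}^{s-1}\right)$$
(Corollary \ref{order}). Thus copies can raise the exponent of $t$ from $s$ to $2s-1$, this takes an exponentially large alphabet, and for $d\nmid k$ no alphabet does better. The condition $d\nmid k$ is needed, since for $k=2d$ the order is $t^2\min\{\log q,t^2\}$. The value $w=1$ is also exceptional. There $q=t$ already gives an exponent of about $4k/(3d)$. We determine this exponent for polynomially large $q\geq t$, except when $k$ lies just below certain multiples of $d/2$ (Corollary \ref{one}).

Our main result gives the leading constant for weight $d+1$ (Corollary \ref{sharp}). As $d\to\infty$, uniformly in $w\geq1$, $q$ and $n\geq 2d^3$,
$$g_{d+1}(n,w,d,q)=\begin{cases}(1+o(1))\,d\,(4n)^{1/3}&\mbox{if }L\geq n^{1/3},\\[2pt]
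(1+o(1))\,d\sqrt{2n/L}&\mbox{if }2d\leq L\leq (n/(2d^2))^{1/3}.\end{cases}$$
The lower bound in the first line holds for every $q$. It says that for large $k$ and $n\geq t$, a directed packing reaches asymptotically at most a quarter of the bound $\binom t3/\binom k3$. In the proof, $1/4$ appears as the largest density of cyclic triangles in a tournament.

The paper is organized as follows. Section 2 bounds the number of columns for fixed weight. Section 3 proves the two sharp bounds for weight $d+1$. Section 4 gives the matching constructions.

\section{The case of fixed weight}

We begin with a lemma in the spirit of the Erd\H{o}s--Szekeres theorem. The {\it rows of} a column $\x$ are the rows $i$ with $x_i>0$. A column $\y$ {\it dominates} $\x$ on a set $E$ of rows if $y_i\geq x_i$ for all $i\in E$. In an additive $(w,d)$-disjunct matrix, $d$ columns cannot together dominate another column on all of its rows.

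\begin{den}
Let $E$ be a set of rows and $X$ a set of columns. A column $\x\in X$ splits on $E$ in $X$ if $E$ has a partition into sets $U$ and $V$, possibly empty, such that two other columns of $X$ each dominate $\x$ on $U$, and two other columns of $X$ each dominate $\x$ on $V$.
\end{den}

\begin{la}\label{split}
The number of columns of $X$ that do not split on $E$ in $X$ is bounded by a function of $|E|$.
\end{la}
\proof List these columns in any order, and give the pair $\x,\y$, with $\x$ before $\y$, the color $\{i\in E:x_i\leq y_i\}$. If the list is long enough, Ramsey's theorem gives five columns all of whose pairs have the same color $U$. The third is dominated on $U$ by the last two and on $E\setminus U$ by the first two, a contradiction.\qed

In this section, implied constants may depend on $k$, $d$, $w$ and the parameter $e$ below, but not on $t$ or $q$. The first bound of the next theorem adapts the own-subset argument of \cite{EFF}.

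\begin{thm}\label{upper}
If $w>1$, then $N_k(t,w,d,q)=O(t^s(\log q)^{s-1})$. For all $w\geq1$, we have $N_k(t,w,d,q)=O(t^{2s-1})$ if $d\nmid k$, and $N_k(t,w,d,q)=O(t^{2s})$ if $d\mid k$.
\end{thm}
\proof Let $w>1$. Partition the rows of a column $\x$ into at most $d$ nonempty parts of size at most $s$. By disjunctness, for some part $E$ no other column $\y$ has $wy_i\geq x_i$ for all $i\in E$. Assign to $\x$ this set $E$ and the vector $(\lfloor\log_wx_i\rfloor)_{i\in E}$, taken modulo multiples of the all-one vector. There are $O(t^s(\log q)^{s-1})$ possible assignments. If two columns received the same one, we could name them $\x$ and $\y$ so that $\lfloor\log_wy_i\rfloor\geq\lfloor\log_wx_i\rfloor$ on $E$. Then $wy_i>x_i$ on $E$, contrary to the choice of $E$. This proves the first bound.

For the other two, let $e=2s-1$ if $d\nmid k$ and $e=2s$ otherwise. In both cases $k\leq(d-2)s+e$ and $\lceil e/2\rceil=s$. By Lemma \ref{split}, all but $O(t^e)$ columns split, in the set of all columns, on every set of at most $e$ rows. Suppose that $\x$ is such a column. While more than $e$ of its rows remain, take $e$ of them, choose a column dominating $\x$ on $s$ of these, and remove those $s$ rows. This stops after at most $d-2$ steps, and two further columns together dominate $\x$ on the remaining rows. Hence no such $\x$ exists.\qed

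For $w=1$ the first bound fails, because an entry slightly smaller than $x_i$ no longer disqualifies row $i$. Two such entries still do, which leads to the numbers
$$\gamma_e=\tfrac12\left(e+\lceil e/2\rceil\right).$$

\begin{thm}\label{upperone}
For every integer $e\geq2$ there is a constant $C_e$ such that $N_k(t,1,d,q)=O((t\log q)^e)$ whenever $k\leq\gamma_ed-C_e$.
\end{thm}
\proof For each set $E$ of at most $e$ rows, classify the columns that are positive on $E$ by the vector $(\lfloor\log x_i\rfloor)_{i\in E}$. There are $O((t\log q)^e)$ classes in all. By Lemma \ref{split}, it suffices to show that no column $\x$ splits, in the corresponding class, on every set of at most $e$ of its rows.

Suppose that $\x$ does. Then each set $E$ of $e$ rows of $\x$ has a subset $U(E)$ of size $\lceil e/2\rceil$ such that at least two other columns $\y$ satisfy
\begin{equation}\label{half}
y_i\geq x_i\ \mbox{ on }U(E),\qquad y_i\geq x_i/2\ \mbox{ on }E.
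\end{equation}
Color $E$ by the set of places that $U(E)$ occupies when $E$ is listed in increasing order. By Ramsey's theorem there is a number $r_e$ such that any $r_e$ rows of $\x$ include rows $i_1<\cdots<i_{2e}$ whose $e$-subsets all have the same color $\Pi\subseteq[e]$. Let $E=\{i_2,i_4,\cdots,i_{2e}\}$, and obtain $E'$ by replacing $i_{2j}$ with $i_{2j-1}$ for each $j\in\Pi$. Choose distinct columns $\y$ and $\y'$ satisfying (\ref{half}) for $E$ and $E'$, respectively. Then $y_i+y'_i\geq x_i$ on $E\cup E'$, a set of $2\gamma_e$ rows.

Remove these rows and repeat until fewer than $r_e$ rows remain. On each remaining row some other column dominates $\x$, since $\x$ splits on single rows. We have found a set of at most $k/\gamma_e+r_e$ other columns whose sum dominates $\x$ everywhere. With $C_e=\gamma_er_e$ this contradicts disjunctness.\qed

\section{The case of weight $d+1$}

We now let $k=d+1$ be large and look for exact constants. Call a column {\it leading} if, in some row, its entry is strictly larger than every other entry. There are at most $t$ leading columns.

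\begin{den}
A nonnegative matrix is $k$-reversing if every column has weight exactly $k$ and no column is dominated by another on two of its rows.
\end{den}

Two columns of a $k$-reversing matrix share at most two rows, and if they share two, their entries are in strictly opposite orders there. Sorting each row therefore gives a directed packing as in Section 1.

\begin{la}\label{core}
In an additive $(w,d)$-disjunct matrix with column weights at most $d+1$, a column that is not leading has weight $d+1$, and no other column dominates it on two of its rows. In particular, these columns form a $(d+1)$-reversing matrix.
\end{la}
\proof Such a column is dominated on each single row by some other column. If either assertion failed, at most $d$ columns would together dominate it on all of its rows.\qed

We first bound the number of columns in terms of the alphabet.

\begin{thm}\label{pairs}
As $d\to\infty$ and $L\to\infty$, uniformly in $t$ and $w\geq1$,
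$$N_{d+1}(t,w,d,q)\leq t+(1+o(1))\frac{Lt^2}{2d^2}.$$
\end{thm}
\proof Put $m=\lceil d/\log d\rceil$, $W=wm$ and $\Lambda=\log_Wq=(1+o(1))L$. Let $\x$ be one of the $n'$ columns that are not leading. Call an ordered pair $(i,j)$ of distinct rows of $\x$ {\it bad} if another column $\y$ has $y_j\geq x_j$ and $y_i\geq x_i/W$.

For each $i$, fewer than $m$ pairs $(i,j)$ are bad. Otherwise take columns $\y$ witnessing $m$ of them. They are distinct by Lemma \ref{core}, so $w\sum y_i\geq x_i$. Adding a dominating column for each of the other $d-m$ rows $j\neq i$ contradicts disjunctness. Call $(i,j)$ {\it clean} for $\x$ if neither $(i,j)$ nor $(j,i)$ is bad. Of the $k^2$ ordered pairs of rows of $\x$, all but at most $k(2m+1)$ consist of distinct rows and are clean.

Suppose that $(i,j)$ is clean for two columns $\x$ and $\y$, with $y_j\geq x_j$. Then $x_i>Wy_i$, and this in turn forces $y_j>Wx_j$. Hence the numbers $\log_W(x_i/x_j)$, over the columns $\x$ for which $(i,j)$ is clean, are more than 2 apart.

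Fix $\varepsilon>0$, and let $\ell=\varepsilon\Lambda$ and $\tau(u)=\max\{\ell-|u|,0\}$. Since $\tau$ is unimodal, its sum over points more than 2 apart is at most $\frac12\int\tau+\max\tau=\ell^2/2+\ell$. On the other hand, the numbers $\log_Wx_i$ lie in $[0,\Lambda]$. With $i$ and $j$ ranging over the rows of $\x$, the Cauchy--Schwarz inequality gives
$$\sum_{i,j}\tau\left(\log_W\frac{x_i}{x_j}\right)=\int_{-\ell}^{\Lambda}\left|\{i:v\leq\log_Wx_i\leq v+\ell\}\right|^2dv\geq\frac{k^2\ell^2}{\Lambda+\ell}.$$
Summing over the $n'$ columns and their clean pairs, we obtain
$$n'\cdot\frac{k^2\ell^2}{\Lambda}\left(\frac1{1+\varepsilon}-\frac{2m+1}{\varepsilon k}\right)\leq t^2\left(\frac{\ell^2}2+\ell\right).$$
The theorem follows, since $m/k\to0$, $\ell\to\infty$ and $\varepsilon$ is arbitrary.\qed

The rest of the section proves a bound that does not involve the alphabet.

\begin{thm}\label{quarter}
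For every $\delta_0>1/4$ and all sufficiently large $k$, every $k$-reversing $t\times n$ matrix with $n\geq t$ satisfies $n<\delta_0(t/k)^3$.
\end{thm}

The columns through two given rows lie on a decreasing curve, and a column through three rows gives a point that is consistent with three such curves. We shall pass to a limit in which the three curves are independent, and then estimate the density of these points.

Let $\C$ be the set of 1-Lipschitz functions $\phi:\real\to[0,2]$. It is a compact metric space under locally uniform convergence. For $\phi\in\C$ define
$$G_\phi(\alpha,\beta)=\alpha+\beta-\phi(\alpha-\beta).$$
This function is nondecreasing in each variable and satisfies $G_\phi(\alpha+u,\beta+u)=G_\phi(\alpha,\beta)+2u$. Hence it is 2-Lipschitz for the maximum norm $\|\cdot\|$. A {\it crossing} of $\phi_{12},\phi_{23},\phi_{13}\in\C$ is a zero $\theta\in\real^3$ of
$$G(\theta)=\left(G_{\phi_{12}}(\theta_1,\theta_2),\ G_{\phi_{23}}(\theta_2,\theta_3),\ G_{\phi_{13}}(\theta_1,\theta_3)\right).$$
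For a compact box $Q$, the triples having a crossing in $Q$ form a closed subset of $\C^3$. Given a probability measure $\pi$ on $\C$, let $P_\pi(Q)$ be the probability that three independent samples from $\pi$ have a crossing in $Q$.

\begin{la}\label{limit}
Suppose that Theorem \ref{quarter} fails for $\delta_0$, and let $1/4<\delta<\delta_0$. Then there are a probability measure $\pi$ on $\C$ and a random finite measure $\nu$ on $[0,1]$ such that $\E\nu$ is Lebesgue measure and, for all bounded open intervals $I_1,I_2,I_3$,
\begin{equation}\label{lim}
\delta\,\E[\nu(I_1)\nu(I_2)\nu(I_3)]\leq P_\pi(\overline{I_1}\times\overline{I_2}\times\overline{I_3}).
\end{equation}
\end{la}
\proof Take a counterexample with $k$ large. Let $n_i$ be the number of nonzero entries in row $i$, and let $\bar n=nk/t$ be their average. Then $\bar n\geq k$ and $\bar n\geq\delta_0(t/k)^2$. Three rows lie in at most one column, so $n_i\leq\binom{t-1}2/\binom{k-1}2\leq8\bar n$. Put $c=(\delta/\delta_0)^{1/3}<1$. It follows that the set $T=\{i:n_i\geq c\bar n\}$ has at least $(1-c)t/8$ elements.

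Sort the nonzero entries of row $i$ increasingly, breaking ties arbitrarily, and put $\theta_i(\x)=r/n_i$ if $\x$ is in the $r$th place. For two rows $i\neq j$, the columns containing both are oppositely ordered by $\theta_i$ and $\theta_j$. So on these columns $\theta_i+\theta_j$ is a 1-Lipschitz function of $\theta_i-\theta_j$. Extend it to a function $\phi_{ij}\in\C$. If $\x$ has rows $i,j,l$, then $(\theta_i(\x),\theta_j(\x),\theta_l(\x))$ is a crossing of $\phi_{ij},\phi_{jl},\phi_{il}$.

Let $\x$ be a uniformly random column. For nonempty $S\subseteq T$, let $\nu^S$ be the random measure that puts mass $n/(n_i|S|)$ at $\theta_i(\x)$ for each row $i\in S$ of $\x$. Its mean is an average of uniform distributions on grids of mesh at most $1/(ck)$, and so tends to Lebesgue measure as $k\to\infty$. Each of the masses is at most $t/(ck|S|)$, and $(t/(ck))^3/n\leq1/\delta$. Since three rows lie in at most one column, disjoint sets $S_1,S_2,S_3\subseteq T$ satisfy
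\begin{equation}\label{fin}
\delta\,\E\prod_{a=1}^3\nu^{S_a}(I_a)\leq\Pr\left[\phi_{ij},\phi_{jl},\phi_{il}\mbox{ have a crossing in }\overline{I_1}\times\overline{I_2}\times\overline{I_3}\right],
\end{equation}
where $(i,j,l)$ is uniform in $S_1\times S_2\times S_3$. Likewise, if $\x$ has $m_\x$ rows in $S$, then $\sum_\x\max\{m_\x-2,0\}^3\leq|S|^3$. By Minkowski's inequality,
\begin{equation}\label{mom}
\left(\E\left[\nu^S([0,1])^3\right]\right)^{1/3}\leq\delta^{-1/3}+\frac{2t}{ck|S|}\leq2,
\end{equation}
provided that $k|S|/t$ is large enough.

We now choose $S_1,S_2,S_3$. Let $\psi_1,\psi_2,\cdots$ be dense in the unit ball of $C[0,1]$, and write $\nu(\psi)=\int\psi\,d\nu$. Fix an integer $R$, and partition $\C$ into finitely many cells of diameter at most $1/R$. Choose $\varepsilon$ small in terms of $R$ and the number of cells, and then choose $m$ large. Take disjoint sets $T_1,\cdots,T_m\subseteq T$ of size $\lfloor|T|/m\rfloor$. For $i\in T_a$ and $j\in T_b$ with $a<b$, color the pair $ij$ by the cell of $\phi_{ij}$. By the multicolor regularity lemma \cite{KoSi}, there are subsets $V_a\subseteq T_a$ of a common size at least $\kappa t$ such that every pair $(V_a,V_b)$ is $\varepsilon$-regular in every color. Here $\kappa>0$ does not depend on the matrix, so we may take $k$ large enough for (\ref{mom}) to apply to all sets of at least this size.

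By Ramsey's theorem and the choice of $m$, we can keep $3R$ of the sets $V_a$, in their original order, so that over the remaining pairs $a<b$:
\begin{enumerate}
\item the density of each color in $(V_a,V_b)$ varies by at most $\varepsilon$;
\item for each $r\leq R$, the number $\E[\nu^{V_a}(\psi_r)\nu^{V_b}(\psi_r)]\in[-4,4]$ varies by at most $1/R$.
\end{enumerate}
Let $S_1$, $S_2$ and $S_3$ be the unions of the first, middle and last $R$ of these sets. Let $\pi_R$ be the law of $\phi_{ij}$ for $(i,j)$ uniform in $S_1\times S_2$. In three pairwise $\varepsilon$-regular sets, the proportion of triangles with prescribed colors is the product of the three densities up to $O(\varepsilon)$. So by the first property, the cells of $\phi_{ij},\phi_{jl},\phi_{il}$ in (\ref{fin}) are distributed like those of three independent samples from $\pi_R$, up to $1/R$ in total variation. Each $\nu^{S_a}$ is an average of $R$ measures $\nu^{V_b}$. Expanding the square and using the second property and (\ref{mom}), we get
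\begin{equation}\label{same}
\E\left[\left(\nu^{S_a}(\psi_r)-\nu^{S_b}(\psi_r)\right)^2\right]=O(1/R)\qquad(r\leq R,\ 1\leq a<b\leq3).
\end{equation}

Let $R\to\infty$, using counterexamples with $k\to\infty$ fast enough. Measures on $[0,1]$ of bounded mass form a weakly compact set, so by (\ref{mom}) the laws of $(\nu^{S_1},\nu^{S_2},\nu^{S_3})$ are tight. Along a subsequence they converge, and $\pi_R$ converges to some $\pi$. By (\ref{same}), the limiting triple has the form $(\nu,\nu,\nu)$. The uniform integrability given by (\ref{mom}) shows that $\E\nu$ is Lebesgue measure. The law of $(\phi_{ij},\phi_{jl},\phi_{il})$ converges to $\pi\times\pi\times\pi$. Finally, the product on the left of (\ref{fin}) is a nonnegative lower semicontinuous function of the three measures, and the event on the right is closed. Hence (\ref{lim}) follows from the portmanteau theorem.\qed

Next we estimate $P_\pi$ on small cubes. Define
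$$F(\alpha,\beta)=\pi\{\phi:G_\phi(\alpha,\beta)\geq0\}.$$
This function takes values in $[0,1]$ and is nondecreasing in each variable. A real function on $\real^2$ that is nondecreasing in each variable is differentiable almost everywhere \cite{CC}. When $a<b$ and $F$ is differentiable at $(\theta_a,\theta_b)$, write $(u_{ab},u_{ba})$ for its gradient there. For $\theta\in\real^3$ put
\begin{equation}\label{det}
J(\theta)=\det\begin{pmatrix}u_{12}&u_{21}&0\\0&u_{23}&u_{32}\\u_{13}&0&u_{31}\end{pmatrix}=u_{12}u_{23}u_{31}+u_{21}u_{32}u_{13}.
\end{equation}

\begin{la}\label{local}
Let $F$ be differentiable at $(\theta_a,\theta_b)$ for $1\leq a<b\leq3$, and let $Q_\eta$ be the closed cube of side $\eta$ centered at $\theta$. Then $\limsup_{\eta\to0}\eta^{-3}P_\pi(Q_\eta)\leq J(\theta)$.
\end{la}
\proof Fix a positive even integer $K$. Let $\xi=\eta/K^2$, and let $Q^+$ be the closed cube of side $\eta+2K\xi$ centered at $\theta$. Rescale a fixed smooth probability density supported in $[-1,1]^2$ to $[-\xi,\xi]^2$, and let $H_\phi$ be its convolution with the indicator of $\{G_\phi\geq0\}$. Then $H_\phi$ is smooth and nondecreasing in each variable. It equals 1 where $G_\phi\geq3\xi$ and 0 where $G_\phi\leq-3\xi$. For three independent samples from $\pi$, form the map $H:\real^3\to[0,1]^3$ in the same way as $G$, and let
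$$Z=\{\theta'\in Q^+:\|G(\theta')\|<5\xi\}.$$

Within distance $O(\eta)$ of $(\theta_a,\theta_b)$, the function $F$ is affine up to an error $o(\eta)$. Since $\E H_\phi$ is the convolution of $F$ with the same density, its gradient there is $(u_{ab},u_{ba})+o(1)$, uniformly as $\eta\to0$. The Jacobian matrix $DH$ has the shape (\ref{det}), with nonnegative entries and independent rows. Therefore $\det DH\geq0$ and
\begin{equation}\label{jac}
\E\int_{Q^+}\det DH=(J(\theta)+o(1))\,|Q^+|.
\end{equation}
In the same neighborhood,
$$\pi\{|G_\phi(\alpha,\beta)|<5\xi\}\leq F(\alpha+3\xi,\beta+3\xi)-F(\alpha-3\xi,\beta-3\xi),$$
and the right side is $6\xi(u_{ab}+u_{ba}+o(1))$. By independence, for small $\eta$,
\begin{equation}\label{vol}
\E|Z|\leq C\xi^3|Q^+|,
\end{equation}
where $C$ does not depend on $K$.

Suppose that $\theta^*\in Q_\eta$ is a crossing. We claim that $|Z|\geq4K\xi^3$ or $\int_{Q^+}\det DH\geq1$. Let $U$ be the component of the open set $\{\|G\|<3\xi\}$ that contains $\theta^*$.

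If $U\not\subseteq Q^+$, then $U$ contains a point at distance $2j\xi$ from $\theta^*$ for each integer $0\leq j<K/2$. The cubes of side $2\xi$ centered at these points have disjoint interiors, and they lie in $Z$ because $G$ is 2-Lipschitz. Thus $|Z|\geq4K\xi^3$.

If $U\subseteq Q^+$, we use the Brouwer degree. Note that $\|G\|=3\xi$ on $\partial U$. Write $\Delta=\theta'-\theta^*$. Changing one variable at a time shows that $G(\theta')=A(\theta')\Delta$, where $A(\theta')$ is a nonnegative matrix of the shape (\ref{det}). Let $A_1$ be the matrix of that shape with all six entries equal to 1. For $0<\lambda\leq1$, the matrix $(1-\lambda)A(\theta')+\lambda A_1$ has positive determinant. So the linear homotopy from $G$ to $A_1\Delta$ has no zero on $\partial U$, and $G$ has degree 1 on $U$ at $0$. Now let $v\in(0,1)^3$. At each point of $\partial U$ some coordinate of $G$ is $\pm3\xi$, and the same coordinate of $H-v$ has the same sign. Hence $H-v$ also has degree 1, and $v\in H(U)$. It follows that $\int_{Q^+}\det DH\geq|H(U)|\geq1$, which proves the claim.

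By Markov's inequality, (\ref{jac}) and (\ref{vol}),
$$\limsup_{\eta\to0}\eta^{-3}P_\pi(Q_\eta)\leq\left(1+\frac2K\right)^3\left(J(\theta)+\frac C{4K}\right).$$
Letting $K\to\infty$ completes the proof.\qed

\noindent{\bf Proof of Theorem \ref{quarter}.\quad} Suppose that the theorem fails, and take $\delta>1/4$, $\pi$ and $\nu$ from Lemma \ref{limit}. Let $\rho$ be the random density of the absolutely continuous part of $\nu$, extended by zero to $\real$. Let $I_\eta(\alpha)$ be the open interval of length $\eta$ centered at $\alpha$. By the theorems of Lebesgue and Fubini, for almost every $\alpha$ we have $\nu(I_\eta(\alpha))/\eta\to\rho(\alpha)$ almost surely as $\eta\to0$.

A crossing in $\overline{I_\eta(\alpha)}^{\,3}$ forces each of the three functions $G_\phi$ to be negative at $(\alpha-\eta,\alpha-\eta)$ and positive at $(\alpha+\eta,\alpha+\eta)$. So (\ref{lim}) gives
$$\delta\,\E[\nu(I_\eta(\alpha))^3]\leq\left(F(\alpha+\eta,\alpha+\eta)-F(\alpha-\eta,\alpha-\eta)\right)^3.$$
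The right side is $O(\eta^3)$ for almost every $\alpha$, since $\alpha\mapsto F(\alpha,\alpha)$ is monotone. For such $\alpha\in(0,1)$ and small $\eta$, the variables $\nu(I_\eta(\alpha))/\eta$ are uniformly integrable and have mean 1. Consequently,
\begin{equation}\label{mean}
\E\rho(\alpha)=1\quad\mbox{for almost every }\alpha\in(0,1).
\end{equation}
Moreover, Fatou's lemma, (\ref{lim}) and Lemma \ref{local} give
\begin{equation}\label{point}
\delta\,\E[\rho(\theta_1)\rho(\theta_2)\rho(\theta_3)]\leq J(\theta)\quad\mbox{for almost every }\theta\in\real^3.
\end{equation}

We average (\ref{point}) near the diagonal. For $\ell>0$ let $\theta_a=\alpha+\ell\zeta_a$, where $\alpha,\zeta_1,\zeta_2,\cdots$ are uniform in $[0,1]$, independent of each other and of $\nu$. Write $\E'$ for expectation over these variables. Put $\sigma_{ab}=u_{ab}+u_{ba}$ and $p_{ab}=u_{ab}/\sigma_{ab}$, with $p_{ab}=1/2$ if $\sigma_{ab}=0$. Then $p_{ab}+p_{ba}=1$ and
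$$J(\theta)=\sigma_{12}\sigma_{23}\sigma_{13}\,\chi,\qquad\chi=p_{12}p_{23}p_{31}+p_{21}p_{32}p_{13}.$$
For $a<b$, the number $\sigma_{ab}$ is almost surely the derivative in $\alpha$ of $F(\alpha+\ell\zeta_a,\alpha+\ell\zeta_b)$, a nondecreasing function with values in $[0,1]$. Hence $\E'\sigma_{ab}\leq1$.

Given $\theta_1,\cdots,\theta_m$, form a tournament on $[m]$ by orienting the pairs independently, from $a$ to $b$ with probability $p_{ab}$. Each triple is cyclic with overall probability $\E'\chi$. A tournament on $m$ vertices has at most $(m^3-m)/24$ cyclic triples \cite{KB}, so letting $m\to\infty$ gives $\E'\chi\leq1/4$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{amgm}
\E'\left[(4J(\theta))^{1/4}\right]\leq\tfrac14\,\E'[\sigma_{12}+\sigma_{23}+\sigma_{13}+4\chi]\leq1.
\end{equation}

Translation is continuous in $L^1(\real)$, and $\E\int\rho=1$. So as $\ell\to0$, each $\rho(\theta_a)$ tends to $\rho(\alpha)$ in mean over all the random variables, and almost surely along a subsequence. Applying Fatou's lemma to both expectations, we deduce from (\ref{point}), (\ref{amgm}) and (\ref{mean}) that
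$$1\geq\E'\left[\left(4\delta\,\E[\rho(\alpha)^3]\right)^{1/4}\right]\geq(4\delta)^{1/4}.$$
This contradicts $\delta>1/4$.\qed

\section{Constructions of bounded weight}

This section gives four constructions. As in \cite{KS}, the items are polynomials and their values select the tests. The number of copies is then determined by a derivative. Recording derivatives along with values is familiar from multiplicity codes \cite{KSY}; what we use here is the order of the derivatives at a common point.

\begin{la}\label{powers}
Suppose that the nonzero entries of a matrix are powers of $B$, and that no set of at most $d$ columns together dominates another column on all of its rows. Then the matrix is additive $(w,d)$-disjunct.
\end{la}
\proof Given $\x$ and $Y$, some row $i$ of $\x$ has $y_i\leq x_i/B$ for every $\y\in Y$. Then $w\sum_{\y\in Y}y_i\leq wdx_i/B<x_i$.\qed

\begin{la}\label{roots}
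A nonzero real polynomial $z$ of degree at most $2j-2$ has at most $j-1$ real roots $a$ with $z'(a)\geq0$.
\end{la}
\proof Suppose that $a_1,\cdots,a_j$ are distinct such roots, and let $P=\prod_i(X-a_i)$. The rational function $z/P^2$ is $O(X^{-2})$ at infinity, so its residues $z'(a_i)/P'(a_i)^2$ sum to zero. Hence they all vanish, and $P^2$ divides $z$. This is impossible because $\deg z<2j$.\qed

Let $\mathcal P(e,m)$ be the set of polynomials of degree at most $e$ with coefficients in $\{0,\cdots,m-1\}$. In the next three theorems $k$, $d$ and $w$ are fixed. We fix a positive integer $C$ such that, for the degrees $e$ in use, every $f\in\mathcal P(e,m)$ has $f(a),f'(a),f''(a)\in[0,C(m-1)]$ for $a=0,\cdots,k$. We may assume that $t$ is large, since $N_k\geq1$.

\begin{thm}\label{con1}
$N_k(t,w,d,q)=\Omega(t^s\min\{\log q,t\}^{s-1})$.
\end{thm}
\proof Index the columns by the pairs $(f,h)\in\mathcal P(2s-2,m)\times\mathcal P(s-1,r)$. For each $a\in[k]$, give the column $(f,h)$ the entry $B^{f'(a)}$ in the row labeled $(a,f(a),h(a))$. All other entries are zero. There are $m^{2s-1}r^s$ columns and at most $kC^2mr$ rows.

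If $(\tilde f,\tilde h)$ dominates $(f,h)$ on $s$ of its rows, then $\tilde h=h$, and Lemma \ref{roots} applied to $\tilde f-f$ gives $\tilde f=f$. So $d$ other columns together dominate a column on at most $d(s-1)<k$ of its rows, and Lemma \ref{powers} applies.

Take the largest $m\geq1$ with $B^{C(m-1)}<q$ and $kC^2m\leq t$, and let $r=\lfloor t/(kC^2m)\rfloor$. Then $m=\Theta(\min\{\log q,t\})$, and there are $\Theta(t^sm^{s-1})$ columns.\qed

\begin{thm}\label{con2}
$N_{2d}(t,w,d,q)=\Omega(t^2\min\{\log q,t^2\})$.
\end{thm}
\proof Index the columns by $(f,h)\in\mathcal P(3,m)\times\mathcal P(1,r)$, and write $f=\sum f_jX^j$. For $a\in[2d-1]$, put the entry $B^{mf''(a)+f_1}$ in row $(a,f(a),h(a))$. In one {\it special} row $(0,f_3,h(0))$, put the entry $B^{m^2-1-mf_2-f_1}$. There are $m^4r^2$ columns and $O(mr)$ rows, and the exponents lie in $[0,C(m^2-1)]$.

Suppose that another column $(\tilde f,\tilde h)$ dominates $(f,h)$ on at least two of its rows. Then $\tilde h=h$, so $z=\tilde f-f$ is nonzero. Note that $|z_1|<m$. If one of the rows is special and another has first label $a$, then $z_3=0$, $z(a)=0$ and
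$$mz_2+z_1\leq0\leq2mz_2+z_1.$$
This forces $z_2=z_1=0$ and then $z=0$, a contradiction. If there are three ordinary rows, with first labels $a_1<a_2<a_3$, then $z=z_3\prod_i(X-a_i)$ and $z''(a)=2z_3(3a-a_1-a_2-a_3)$. At $a_1$ or $a_3$ this is a negative integer, so $mz''(a)+z_1<0$ there, again a contradiction.

Thus $d$ columns that together dominate $(f,h)$ on its special row do so on at most $1+2(d-1)<2d$ of its rows in all. Apply Lemma \ref{powers}, with $m=\Theta(\min\{\sqrt{\log q},t\})$ and $r=\Theta(t/m)$ chosen as before.\qed

Together with Theorem \ref{upper}, these two theorems give the following.

\begin{cor}\label{order}
Fix $w>1$ and $k>d\geq2$. If $d\nmid k$ or $q\leq2^t$, then
$$N_k(t,w,d,q)=\Theta\left(t^s\min\{\log q,t\}^{s-1}\right).$$
For all $q\geq2$, we have $N_{2d}(t,w,d,q)=\Theta(t^2\min\{\log q,t^2\})$.
\end{cor}

When $w=1$, the derivative can serve as an entry rather than as an exponent.

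\begin{thm}\label{con3}
If $e\geq2$, $k>\gamma_{e-1}d$ and $q\geq t$, then $N_k(t,1,d,q)=\Omega(t^e)$.
\end{thm}
\proof Let $m=\lfloor t/(kC)\rfloor$. Give the column $f\in\mathcal P(e-1,m)$ the entry $1+f'(a)<q$ in row $(a,f(a))$, for each $a\in[k]$. Fix a column $\x$ and a set $Y$ of at most $d$ others. Let each $\y\in Y$ charge a row $i$ of $\x$ with $1/2$ if $y_i>0$, and with a further $1/2$ if $y_i\geq x_i$. The first happens on at most $e-1$ rows. By Lemma \ref{roots}, the second happens on at most $\lceil(e-1)/2\rceil$ rows. The total charge is therefore at most $\gamma_{e-1}d<k$, and some row $i$ of $\x$ receives at most $1/2$. In that row at most one $y_i$ is positive, and it is smaller than $x_i$.\qed

Theorems \ref{upperone} and \ref{con3} combine as follows.

\begin{cor}\label{one}
Fix $e\geq2$, $d$ and $k$ with $\gamma_{e-1}d<k\leq\gamma_ed-C_e$. If $t\to\infty$ and $t\leq q\leq t^{O(1)}$, then $N_k(t,1,d,q)=t^{e+o(1)}$.
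\end{cor}

\begin{example}
Fix $3d/2<k\leq2d$ and let $q=t$. For $w=1$ there are matrices with $\Omega(t^3)$ columns. For any fixed $w>1$, the maximum is $\Theta(t^2\log t)$.\qed
\end{example}

To obtain sharp constants we work over a finite field. The slopes at a point are then only cyclically ordered. We lift them to a cycle of twice the length and cut it into two halves, each of which becomes a test.

\begin{thm}\label{con4}
Let $p\geq d+1$ be a prime, and let $r$ be either $1$ or a prime at least $d+1$. If $q>B^{p-1}$, there is a $q$-ary additive $(w,d)$-disjunct matrix of size $2(d+1)pr\times2p^3r^2$ with all column weights $d+1$.
\end{thm}
\proof Index the columns by the triples $(f,h,\epsilon)$, where $f\in\mathbb F_p[X]$ has degree at most 2, $h\in\mathbb F_r[X]$ has degree at most 1, and $\epsilon\in\{0,1\}$. For $r=1$ take $h=0$. As $p$ is odd, for each $a\in[d+1]$ there is a unique $v_a\in\{0,\cdots,2p-1\}$ with
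$$v_a\equiv f'(a)\pmod p,\qquad v_a\equiv\epsilon\pmod2.$$
Write $v_a=p\mu_a+\lambda_a$ with $\mu_a\in\{0,1\}$ and $0\leq\lambda_a<p$. Put the entry $B^{\lambda_a}$ in row $(a,f(a),h(a),\mu_a)$.

Suppose that $(\tilde f,\tilde h,\tilde\epsilon)$ dominates $(f,h,\epsilon)$ on two of its rows, with first labels $a\neq b$. Then $\tilde h=h$, and $z=\tilde f-f$ equals $c(X-a)(X-b)$ for some $c\in\mathbb F_p$. The differences $\tilde v_a-v_a$ and $\tilde v_b-v_b$ lie in $[0,p-1]$. Their sum is even, and it is divisible by $p$ because $z'(a)+z'(b)=0$. Hence both are zero. This gives $\tilde\epsilon=\epsilon$ and $c(a-b)=0$, so the two columns coincide. The matrix is therefore $(d+1)$-reversing, and Lemma \ref{powers} applies.\qed

\begin{example}
Taking $d=4$, $p=5$ and $r=1$ gives an additive $(w,4)$-disjunct matrix of size $50\times250$ with column weight $5$ and entries at most $B^4$. By (\ref{binary}), a binary $4$-disjunct matrix with $250$ columns of weight at most $5$ has at least $71$ rows.\qed
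\end{example}

\begin{cor}\label{sharp}
The following hold as $d\to\infty$, uniformly in $w\geq1$, $q$ and $n\geq2d^3$.
\begin{enumerate}
\item $g_{d+1}(n,w,d,q)\geq(1-o(1))\,d(4n)^{1/3}$, with asymptotic equality if $L\geq n^{1/3}$.
\item If $L\to\infty$, then $g_{d+1}(n,w,d,q)\geq(1-o(1))\,d\sqrt{2n/L}$, with asymptotic equality if $2d\leq L\leq(n/(2d^2))^{1/3}$.
\end{enumerate}
\end{cor}
\proof Both lower bounds are $o(n)$, so in proving them we may assume that $t=o(n)$. The second then follows from Theorem \ref{pairs}. For the first, Lemma \ref{core} gives a $(d+1)$-reversing matrix with $(1-o(1))n\geq t$ columns, and we apply Theorem \ref{quarter}.

For the upper bounds we use Theorem \ref{con4}, delete surplus columns, and recall that the ratio of consecutive primes tends to 1. In the first case take $r=1$, and let $p$ be the least prime exceeding $(n/2)^{1/3}\geq d$. Then $p\leq L$ for large $d$, and $2(d+1)p=(1+o(1))d(4n)^{1/3}$. In the second case let $p$ be the largest prime at most $L$, so that $p>d$, and let $r$ be the least prime exceeding $\sqrt{n/(2p^3)}\geq d$. Then $2(d+1)pr=(1+o(1))d\sqrt{2n/L}$.\qed

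\subsection*{Concluding remarks}

Table 1 compares the optimal numbers of tests for weight $d+1$. By \cite[Corollary 2.4]{CCGH}, for each finite set $D$ of nonnegative statuses there is a $w$ for which these matrices identify every vector in $D^n$ with at most $d$ nonzero entries, using $O(|D|tn)$ arithmetic operations.

\begin{table}[h]
\centering
\caption{Asymptotic value of $g_{d+1}(n,w,d,q)$ for $d\to\infty$ and $n\geq2d^3$}
\medskip
\begin{tabular}{lll}
\hline
alphabet & tests & source\\
\hline
$q=2$ & $d\sqrt n$ & \cite{IKO}\\
$2d\leq L\leq(n/(2d^2))^{1/3}$ & $d\sqrt{2n/L}$ & Corollary \ref{sharp}\\
$L\geq n^{1/3}$ & $d(4n)^{1/3}$ & Corollary \ref{sharp}\\
\hline
\end{tabular}
\end{table}

We have not determined the leading constant for the other values of $L$. For fixed $k=sd$ with $s\geq3$ and unrestricted $q$, our results leave the number of columns between $\Omega(t^{2s-1})$ and $O(t^{2s})$. Finally, the bounds concern additive disjunct matrices of bounded weight. They do not apply to matrices that are only additive separable in the sense of \cite{CCGH}.

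\begin{thebibliography}{99}

\bibitem{BDHJ}
A.~C. Burgess, P.~Danziger, D.~Horsley, and M.~T. Javed.
\newblock Packing designs with large block size.
\newblock arXiv:2410.22607, 2024.

\bibitem{CC}
Y.~Chabrillac and J.-P. Crouzeix.
\newblock Continuity and differentiability properties of monotone real functions of several real variables.
\newblock {\em Math. Programming Stud.}, 30:1--16, 1987.

\bibitem{CCGH}
F.-H. Chang, H.-B. Chen, J.-Y. Guo, and Y.-P. Huang.
\newblock Multi-group testing for items with real-valued status under standard arithmetic.
\newblock arXiv:1303.6020, 2013.

\bibitem{EM}
A.~Emad and O.~Milenkovic.
\newblock Semi-quantitative group testing: a unifying framework for group testing with applications in genotyping.
\newblock arXiv:1210.2484, 2012.

\bibitem{EFF}
P.~Erd\H{o}s, P.~Frankl, and Z.~F\"uredi.
\newblock Families of finite sets in which no set is covered by the union of $r$ others.
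\newblock {\em Israel J. Math.}, 51:79--89, 1985.

\bibitem{FF}
P.~Frankl and Z.~F\"uredi.
\newblock Colored packing of sets.
\newblock {\em Ann. Discrete Math.}, 34:165--178, 1987.

\bibitem{IKO}
H.~A. Inan, P.~Kairouz, and A.~\"Ozg\"ur.
\newblock Sparse combinatorial group testing.
\newblock arXiv:1711.05403, 2017.

\bibitem{JJMT}
B.~Janzer, O.~Janzer, A.~Methuku, and G.~Tardos.
\newblock Tight bounds for intersection-reverse sequences, edge-ordered graphs and applications.
\newblock arXiv:2411.07188, 2024.

\bibitem{KS}
W.~H. Kautz and R.~C. Singleton.
\newblock Nonrandom binary superimposed codes.
\newblock {\em IEEE Trans. Inform. Theory}, 10:363--377, 1964.

\bibitem{KB}
M.~G. Kendall and B.~Babington Smith.
\newblock On the method of paired comparisons.
\newblock {\em Biometrika}, 31:324--345, 1940.

\bibitem{KoSi}
J.~Koml\'os and M.~Simonovits.
\newblock Szemer\'edi's regularity lemma and its applications in graph theory.
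\newblock In {\em Combinatorics, Paul Erd\H{o}s is Eighty}, volume~2, pages 295--352. J\'anos Bolyai Math. Soc., 1996.

\bibitem{KSY}
S.~Kopparty, S.~Saraf, and S.~Yekhanin.
\newblock High-rate codes with sublinear-time decoding.
\newblock {\em J. ACM}, 61(5), Article 28, 2014.

\bibitem{MT}
A.~Marcus and G.~Tardos.
\newblock Intersection reverse sequences and geometric applications.
\newblock {\em J. Combin. Theory Ser. A}, 113:675--691, 2006.

\end{thebibliography}
\end{document}
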